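# THE WORST-CASE DIFFERENCE IN POWER BETWEEN BOOTSTRAP AND RANDOMIZATION TESTS

Claude

*Autonomous unpublished manuscript*

Romano showed that bootstrap and randomization tests based on a supremum over a Vapnik–Červonenkis class have the same limiting power along convergent alternatives under which the statistic has a continuous limit law. This paper removes the restriction on the alternatives. The level and the class of sets are fixed, and the largest null variance is bounded away from zero. For the sector test of rotational invariance in the plane, equivalence fails: along alternatives at distance \(O(n^{-1/2})\) from the null, the bootstrap test has power one and the randomization test has limiting power less than one. For invariance under a finite group, the powers differ uniformly by at most \(n^{-1/4}\), up to logarithmic factors. For independence of \(d\) components, the corresponding bound is \(n^{-1/(4d)}\). Explicit classes of sets show that neither exponent can be improved.

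Key Words: bootstrap, randomization tests, power function, noncontiguous alternatives, Vapnik–Červonenkis classes, lower bounds.

## SECTION 1. INTRODUCTION

A standard argument for a randomization test is that it has exact level and asymptotically the same power as the bootstrap test. The aim of this paper is to find how far the second claim extends in the setting of Romano (1987).

Let \(X_1,\dots,X_n\) be i.i.d. with law \(Q\) on \(S\), and let \(\hat P_n\) be their empirical measure. The null hypothesis is \(Q=\tau Q\) for a given map \(\tau\). For a countable Vapnik–Červonenkis (V.C.) class \(\mathcal V\), put
\[
\theta_V(Q)=Q(V)-\tau Q(V),\qquad D_n=n\sup_{V\in\mathcal V}|\theta_V(\hat P_n)|.
\]
Romano's statistic is \(T_n=n^{-1/2}D_n\). We consider his three one-sample problems.

*Example 1, Rotational Invariance.* Here \(S=\mathbb R^2\), and \(\tau Q\) has the radial law of \(Q\) and an independent uniform angle. Randomization rotates the observations independently.

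*Example 2, Invariance under a Finite Group.* A finite group \(\Gamma\) acts measurably on \(S\), and \(\tau Q\) is the average of the images of \(Q\). Randomization applies an independent uniform element of \(\Gamma\) to each observation. Exchangeability of a pair is a case with \(|\Gamma|=2\).

*Example 3, Independence.* Here \(S=\prod_{j=1}^dS_j\) with \(d\ge2\), and \(\tau Q\) is the product of the marginals \(Q_j\). The class consists of all sets \(\prod_j A_j\) with \(A_j\) in a countable V.C. class \(\mathcal V_j\). Randomization permutes the \(d\) columns of the data independently.

### 1.1 The Two Tests.

Fix \(\alpha\in(0,1)\). Given the data, let \(b_n\) be the smallest \((1-\alpha)\)-quantile of the statistic computed from \(n\) draws from \(\tau\hat P_n\). Let \(r_n\) be the same quantile under randomization. The bootstrap test is \(\phi_n^B=1\{D_n>b_n\}\). The randomization test \(\phi_n^R\) rejects if \(D_n>r_n\), accepts if \(D_n<r_n\), and randomizes at equality to attain level \(\alpha\).

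### 1.2 The Question.

Proposition 2.3 of Romano (1987) gives equal limiting powers if \(T_n\) has a continuous limit law. His Remark 2.6 conjectures that continuity is automatic under local alternatives. It also notes that the difference in power is at most the jump of the limit law at the critical value.

We show that the conjecture is false, and that the consequences depend on the hypothesis being tested.

* In Example 1 the difference in power can equal the whole jump. For small \(\alpha\) it can be arbitrarily close to one.
* In Examples 2 and 3 continuity is not needed. Under a lower bound on the largest null variance, the powers agree uniformly over all alternatives. The worst-case rates over V.C. classes are \(n^{-1/4}\) and \(n^{-1/(4d)}\), up to logarithms.

The study of the large-sample power of randomization tests goes back to Hoeffding (1952). Janssen and Pauls (2003) compare resampling tests through their limit laws. Derumigny, Galanis, Schipper and van der Vaart (2025) show that a wide range of bootstrap schemes have equal power under contiguous alternatives. The uniform results of Romano and Shaikh (2012) concern the level, and those of Kim, Balakrishnan and Wasserman (2022) concern separation rates. I know of no earlier determination of the worst-case difference between the two power functions.

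The upper bounds need a Gaussian approximation with error close to \(n^{-1/2}\). For independent summands with possibly singular covariance, such results are due to Chernozhukov, Chetverikov, Kato and Koike (2026) and to Lopes and Masini (2026). We also need permuted columns, so we prove the required version directly, claiming no novelty for its independent case.

Section 2 states the upper bounds and Section 3 gives the counterexample and the lower bounds. Section 4 concerns the critical values. All proofs are in Section 5.

## SECTION 2. ASYMPTOTIC RESULTS

In Example 2, set \(d=1\) and
\[
\psi_{V,Q}(x)=1_V(x)-|\Gamma|^{-1}\sum_{\gamma\in\Gamma}1_V(\gamma x).
\]
In Example 3, for \(V=\prod_jA_j\), write \(a_j=Q_j(A_j)\), \(\pi=\prod_ja_j\) and \(\pi_j=\prod_{k\ne j}a_k\), and set
\[
\psi_{V,Q}(x)=1_V(x)-\pi-\sum_j\pi_j\{1_{A_j}(x_j)-a_j\}.
\]
In both cases \(\int\psi_{V,Q}\,dQ=\theta_V(Q)\). The largest null variance is
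\[
\sigma^2(Q)=\sup_V\int\psi_{V,Q}^2\,d(\tau Q).
\]

**Proposition 2.1.** *In Example 2 (with \(d=1\)) or Example 3, fix \(\mathcal V\), \(\alpha\) and \(\eta>0\). There is a constant \(C\) such that, for \(n\ge3\),*
\[
\sup_{Q:\ \sigma(Q)\ge\eta}E_Q|\phi_n^B-\phi_n^R|\le C(\log n)^C\,n^{-1/(4d)}.
\]

**Remark 2.1.** No limit law or contiguity is assumed. Some nondegeneracy is necessary: at a point mass in Example 3, the rejection probabilities are \(0\) and \(\alpha\).

The exponent comes from the following inequality, which limits how little noise can accompany a given departure from the null.

**Proposition 2.2.** *In Examples 2 and 3 there is \(c>0\), depending only on \(|\Gamma|\) or \(d\), such that \(|\theta_V(Q)|\le c\) implies*
\[
\operatorname{Var}_Q\psi_{V,Q}\ge c\,|\theta_V(Q)|^{2-1/d}.
\]

**Remark 2.2.** A set with \(|\theta_V|\) of order \(n^{-1/2}\) thus contributes noise of order at least \(n^{1/(4d)}\) to \(D_n\). No such inequality holds in Example 1, where an empty wedge produces a discrepancy with no noise at all.

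## SECTION 3. EXAMPLES

*Example 1, Rotational Invariance, continued.* Measure angles in \(\mathbb R/\mathbb Z\). Let \(\mathcal V\) consist of the sectors \(\{\text{angle}\in A,\ \text{radius}\le\rho\}\), where \(\rho\) and the endpoints of the arc \(A\) are rational. Let \(P_0\) be rotationally invariant with a continuous radial law. Define \(Q^{(w)}\) by drawing from \(P_0\) and moving any angle in \((-w/2,w/2)\) to the nearer endpoint. Then \(\tau Q^{(w)}=P_0\), and the total variation distance from \(Q^{(w)}\) to \(P_0\) is \(w\).

**Proposition 3.1.** *For each \(\alpha\in(0,1)\) there are \(w_n=O(n^{-1/2})\) and \(\gamma>0\), with \(\gamma\ge1-4\alpha^{1/4}\), such that under \(Q_n=Q^{(w_n)}\),*
\[
E_{Q_n}\phi_n^B=1\ \text{ for all large }n,\qquad E_{Q_n}\phi_n^R\to1-\gamma.
\]
*Moreover, \(T_n\) has a limit law under \(Q_n\), and its jump at the limiting critical value is exactly \(\gamma\).*

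Thus continuity cannot be dropped from Romano's Proposition 2.3, and the bound in his Remark 2.6 is attained. The alternatives are tuned so that \(nw_n\) lies between the two critical values.

*Example 2, Exchangeability, continued.* Let \(\mathbb N=\{0,1,\dots\}\) and \(S=\mathbb N^2\), and let \(\Gamma\) exchange the coordinates. Let \(\mathcal V\) consist of all singletons and the pairs \(\{(0,1),(0,k)\}\), \(k\ge3\).

**Proposition 3.2.** *For each \(\alpha\) there are \(c>0\) and alternatives \(Q_n\), within \(O(n^{-1/2})\) of a fixed null law in total variation, such that \(\sigma(Q_n)\to1/2\) and, for large \(n\),*
\[
E_{Q_n}\phi_n^R-E_{Q_n}\phi_n^B\ge c\,n^{-1/4}\frac{\log n}{\log\log n}.
\]

**Remark 3.1.** Let \(z\) be the \((1-\alpha/2)\)-quantile of a standard normal variable \(\zeta\). In the construction, with \(P_0\) the fixed null law, \(\sqrt n(Q_n-P_0)\) converges uniformly on \(\mathcal V\), and \(T_n\) converges in law to \(\max(|\zeta|,z)/2\). This refutes the continuity conjecture in its original form. That a Gaussian supremum may have an atom at its lower endpoint is classical; see Tsirelson (1975).

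*Example 3, Independence, continued.* Take \(S_j=\mathbb N\). Let \(\mathcal V_j\) consist of \(\mathbb N\) and the singletons \(\{k\}\), \(k\ge1\). Add to \(\mathcal V_1\) the sets \(\{1,k\}\), \(k\ge3\).

**Proposition 3.3.** *For each \(\alpha\) and \(d\ge2\) there are \(c>0\) and alternatives \(Q_n\), within \(O(n^{-1/2})\) of \(\tau Q_n\) in total variation, such that \(\sigma(Q_n)\to1/4\) and, for large \(n\),*
\[
E_{Q_n}\phi_n^R-E_{Q_n}\phi_n^B\ge c\,n^{-1/(4d)}\frac{\log n}{\log\log n}.
\]

All three classes determine probability measures, and none depends on \(n\). Hence the exponents in Proposition 2.1 are optimal, and its logarithmic factor cannot be replaced by a constant. We do not determine the best power of the logarithm.

## SECTION 4. APPROXIMATIONS TO CRITICAL VALUES

The slow rates above occur although the two critical values are very close to each other. Both are also nearly nonrandom.

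**Proposition 4.1.** *Under the assumptions of Proposition 2.1, there are constants \(c,C>0\) with the following property. For large \(n\) and each \(Q\) with \(\sigma(Q)\ge\eta\), there is a number \(t_n\in[c\sqrt n,\,C\sqrt{n\log n}]\) such that*
\[
Q^n\{|b_n-t_n|+|r_n-t_n|>(\log n)^C\}\le C/n.
\]

The tests can differ only when \(D_n\) lies between \(b_n\) and \(r_n\). Proposition 2.1 therefore reduces to bounding the probability that \(D_n\) falls in a short, nonrandom interval.

## SECTION 5. PROOFS

Throughout, \(n\) is large and \(L=\log n\). Constants \(c,C\) may change from line to line, and never depend on \(n\) or \(Q\). We write \(A\preceq B\) for \(A\le CL^CB\). "W.h.p." means with probability \(1-O(1/n)\), conditionally on the data when resampling is involved. The norm \(|\cdot|\) is the maximum norm, and \(|\cdot|_1\) is the sum of the absolute entries. Vectors have dimension \(p\le n^C\).

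We begin with three facts.

**(A) Tails.** By an *array* we mean \(n\) rows \(U_1,\dots,U_n\) formed from a fixed number of independent columns. Each column is either *free* (i.i.d.) or *permuted* (a uniform ordering of \(n\) labels). Let \(U\) have the law of a row.

Carlen, Lieb and Loss (2006) prove that
\[
E\prod_if_i(\rho(i))\le\prod_i\Big(n^{-1}\sum_kf_i(k)^2\Big)^{1/2}
\]
for a uniform permutation \(\rho\). Integrating one column at a time gives \(E\prod_if(U_i)\le(Ef(U)^2)^{n/2}\) for \(f\ge0\).

Let \(a=(a_f)_{f\le p}\) be bounded and centered. Put \(W=\sum_ia(U_i)\) and \(\Sigma=nE\,a(U)a(U)^\top\). Then \(Ee^{\lambda W_f}\le\exp(C\lambda^2\Sigma_{ff})\) for \(|\lambda|\le1\). So w.h.p.
\[
|W_f|\le C\big(\sqrt{\Sigma_{ff}L}+L\big)\quad\text{for all }f.
\]

**(B) Gaussian anticoncentration.** If every coordinate of a Gaussian vector has standard deviation at least \(s\), its maximum has density at most \(C\sqrt{\log 2p}/s\). This is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017). Let \(Z\) be centered Gaussian with variances at most \(Cn\). Discarding the coordinates of variance below \(n/L^2\), we obtain
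\[
P\{\,||Z|-t|\le s\}\preceq s/\sqrt n\qquad(t\ge c\sqrt n,\ s\ge1).
\]

**(C) Gaussian quantiles.** By Prékopa (1973), integrating out variables preserves log-concavity. So, for \(Z\) as in (B), the distribution function of \(|Z|\) is log-concave. If \(q\) is its quantile function, then \(s\mapsto q(e^s)\) is convex. Since \(0\le q\le C\sqrt{nL}\) on \((0,1-\alpha/2]\), the function \(q\) has Lipschitz constant \(\preceq\sqrt n\) on a fixed neighborhood of \(1-\alpha\).

**Proof of Proposition 3.1.** Order the observations by radius, and let \(\Theta_i\in[0,1)\) be their angles. Put
\[
F_k(t)=\#\{i\le k:\Theta_i\le t\}-kt,\qquad \Delta_k=\sup F_k-\inf F_k.
\]
The radii are almost surely distinct, so \(D_n=\max_k\Delta_k\).

The randomization law is that of \(M=\max_k\Delta_k\) for i.i.d. uniform angles. The bootstrap law is that of \(M^*=\max_{k\in\mathcal K}\Delta_k\). Here \(\mathcal K\) is the set of positive partial sums of the multinomial resampling counts, and it is independent of the angles. Thus \(b_n\) and \(r_n\) are nonrandom and do not depend on \(w\).

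For uniform angles, \(n^{-1/2}F_{\lfloor ns\rfloor}(t)\) converges weakly to the Kiefer process \(K(s,t)\) on \([0,1]^2\). Let \(c_\alpha>0\) be the \((1-\alpha)\)-quantile of \(\sup_s\operatorname{osc}K(s,\cdot)\), where osc means supremum minus infimum. The gaps of \(\mathcal K\) are at most \(L\) w.h.p., and \(|\Delta_{k+1}-\Delta_k|\le1\). Hence \(r_n/\sqrt n\) and \(b_n/\sqrt n\) both tend to \(c_\alpha\).

We claim that \(b_n<r_n\). Almost surely, a value of \(\Delta_k\) exceeding \(1\) equals an integer minus \(k\) times the length of an arc between two distinct angles. So \(M\) has no atom at \(r_n\), and \(P(M<r_n)=1-\alpha\). With positive probability, \(\mathcal K=\{n\}\) and the \(\Theta_i\) are so close to \((i-\frac12)/n\) that \(\Delta_n<2\) and \(\Delta_{\lfloor n/2\rfloor}>n/5\). On this event \(M^*<r_n<M\). As \(M^*\le M\) always, \(P(M^*<r_n)>1-\alpha\). This proves the claim.

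Take \(w=w_n=(b_n+r_n)/(2n)\), and generate the sample by moving uniform angles. The move leaves \(F_k\) unchanged on \([w/2,1-w/2)\). The new function equals \(-kt\) to the left of that interval and \(k(1-t)\) to the right. If \(F_k^\pm\) is the supremum of \(\pm F_k\) on the interval, the new oscillation is
\[
\max(F_k^+,kw/2)+\max(F_k^-,kw/2).
\]
Consequently \(D_n=\max(nw,R_n)\), where
\[
R_n=\max_k\max\{F_k^++F_k^-,\ F_k^++kw/2,\ F_k^-+kw/2\}.
\]
Since \(nw>b_n\), the bootstrap test rejects almost surely. Since \(nw<r_n\), the randomization test is decided by comparing \(R_n\) with \(r_n\). Now \(R_n/\sqrt n\) converges in law to
\[
R=\sup_s\max\Big\{\operatorname{osc}K(s,\cdot),\ \sup_t|K(s,t)|+sc_\alpha/2\Big\}.
\]
This is a convex function of \(K\). Its distribution function is therefore log-concave, and it is positive on \((c_\alpha/2,\infty)\), so it is continuous at \(c_\alpha\). The limit assertions follow with
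\[
\gamma=P(R\le c_\alpha)\ge P(\sup|K|<c_\alpha/2)>0.
\]
Finally, Lévy's inequality and the Brownian bridge tail give \(1-\gamma\le4e^{-c_\alpha^2/2}\), whereas \(\alpha\ge P(\sup_tK(1,t)>c_\alpha)=e^{-2c_\alpha^2}\). ∎

**Proof of Proposition 3.2.** Let \(z\) be as in Remark 3.1 and let \(K=\lfloor L/(5\log L)\rfloor\). Define \(Q_n\) by placing

* mass \(z/\sqrt n\) at \((0,2)\);
* total mass \(n^{-1/2}\) uniformly on \(n^3\) *rare* points \((0,k)\), \(k\ge3\);
* the remaining mass equally at \((0,1)\) and \((1,0)\).

For any sample, put \(e_k=\#(0,k)-\#(k,0)\). Then \(2D_n\) is the largest of the numbers \(|e_k|\), \(k\ge1\), and \(|e_1+e_k|\), \(k\ge3\).

W.h.p., the rare observations are distinct, their number lies in \([\sqrt n/2,2\sqrt n]\), and \(e_2\le2z\sqrt n\). Call such data *good*.

Under randomization of good data, \(e_1\) is a sum of \(n-O(\sqrt n)\) independent signs. Also \(|e_k|\le1\) for \(k\ge3\), and \(|e_2|\le n^{1/3}\) w.h.p. The Berry–Esseen theorem gives
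\[
2r_n\le z\sqrt n+C.
\]

For the bootstrap, replace the resample size temporarily by a Poisson variable with mean \(n\). The observed rare points then have \(e_k=K\) independently, each with probability at least \(e^{-1}2^{-K}/K!\ge n^{-1/4}\). The same is true of \(e_k=-K\). Conditioning on size \(n\) multiplies failure probabilities by at most \(e\sqrt n\). So w.h.p. both values occur, and then twice the bootstrap statistic is at least \(|e_1|+K\). Here \(e_1\) is a sum of \(n\) bounded, centered i.i.d. variables of variance \(1-O(n^{-1/2})\). Hence
\[
2b_n\ge z\sqrt n+K-C.
\]

Take \(C\ge1\) and \(J=(z\sqrt n+C,\ z\sqrt n+K-C]\). On good data \(\phi_n^R\ge\phi_n^B\), and the difference is one if \(e_2\in J\) and \(|e_1|\le z\sqrt n\). The observed \(e_2\) is binomial with mean \(z\sqrt n\), so \(P(e_2\in J)\ge cKn^{-1/4}\). Conditionally on any such value, the probability of \(|e_1|\le z\sqrt n\) tends to \(1-\alpha\), uniformly. Data that are not good cost \(O(1/n)\). ∎

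In Example 3, expanding the product of the marginals and applying Hoeffding's inequality shows that w.h.p.
\[
n\theta_V(\hat P_n)=\sum_i\psi_{V,Q}(X_i)+O(L), \tag{5.1}
\]
uniformly over any fixed collection of \(n^C\) sets. The same holds for bootstrap samples, with \(\psi_{V,\hat P_n}\). For randomized samples, and in Example 2, the remainder is zero.

**Proof of Proposition 3.3.** Keep \(z\) and \(K\), and let \(a=(z/(4\sqrt n))^{1/d}\). Define marginals by \(P_j\{2\}=a\) for all \(j\) and \(P_1\{1\}=P_2\{1\}=1/2\). Let \(P_1\) also spread mass \(n^{-1/2}\) uniformly over \(n^3\) rare values \(k\ge3\). All remaining mass is at \(0\). Then
\[
Q_n=\prod_jP_j-a^d(\delta_2-\delta_0)^{\otimes d}
\]
is a probability with these marginals. It gives mass zero to \(V_0=\{2\}^d\), and \(\theta_V(Q_n)=0\) for every other \(V\in\mathcal V\).

Call \(\{1\}\times\{1\}\times\mathbb N^{d-2}\) and the sets \(\{1,k\}\times\{1\}\times\mathbb N^{d-2}\) the *main* sets. Let \(e\) be \(n\theta_V(\hat P_n)\) for the first of them. Every other set either has identically zero discrepancy or has a factor of probability at most \(a\).

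W.h.p. the data are good in the following sense:

* the rare values are distinct and number at least \(\sqrt n/2\);
* the number \(N_j\) of twos in column \(j\) is at most \(2na\), for every \(j\);
* the frequencies of ones in the first two columns are \(1/2+O(\sqrt{L/n})\).

A factor of probability \(O(a)\) makes the second moment of \(\psi\) of order at most \(a\). By (A), the sets that are not main thus contribute \(o(\sqrt n)\) w.h.p. under randomization. By (5.1), the same is true for the observed data, except for \(V_0\).

Under either resampling scheme, \(e\) is a centered hypergeometric variable given the resampled margins. Its variance is \(n/16+O(L)\) w.h.p., and its normal approximation has error \(O(n^{-1/2})\) (Bolthausen, 1984). Under randomization a rare value changes a main discrepancy by at most one. Hence
\[
r_n\le z\sqrt n/4+C.
\]

The Poisson argument of the previous proof applies to the bootstrap, since \(e^{-1}3^{-K}/K!\ge n^{-1/4}\). W.h.p. some rare value is drawn exactly \(K\) times, always with a one in the second column. Another is drawn exactly \(K\) times, never with a one. The bootstrap statistic is then at least \(|e|+K/3\), so
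\[
b_n\ge z\sqrt n/4+K/3-C.
\]
Take \(C\ge1\), and let \(J\) be the open interval between these two bounds.

The observed absolute discrepancy of \(V_0\) is \(H=n\prod_j(N_j/n)\). Condition on the sample with the values \(0\) and \(2\) in the first column merged. This fixes \(e\) and \(N_2,\dots,N_d\). It leaves \(N_1\) a sum of independent Bernoulli variables with success probabilities \(O(a)\). The conditional mean of \(N_1\), like each other \(N_j\), is \(na+O_P(\sqrt{na})\). Put
\[
s=a^{d-1}\sqrt{na}\asymp n^{1/(4d)}.
\]
Then \(H\) has conditional mean \(z\sqrt n/4+O_P(s)\) and conditional standard deviation \(s(1+o_P(1))\). Its Berry–Esseen error is \(O_P((na)^{-1/2})=o_P(1/s)\).

Also \(P(|e|\le z\sqrt n/4)\to1-\alpha\). It follows that
\[
P\{H\in J,\ |e|\le z\sqrt n/4\}\ge cK/s.
\]
Apart from an event of probability \(O(1/n)\), we have \(\phi_n^R\ge\phi_n^B\), with difference one on this event. ∎

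**Proof of Proposition 2.2.** Write \(\theta=\theta_V(Q)\), and let \(v\) be the variance. In Example 2 the values of \(\psi\) are multiples of \(1/|\Gamma|\). So \(v\ge|\theta|/|\Gamma|-\theta^2\), which suffices.

In Example 3, regard the \(A_j\) as events and order them so that \(a_1\le\dots\le a_d\). If the claim fails, there is a sequence along which \(0\ne\theta\to0\), \(v=o(|\theta|^{2-1/d})\), and all \(a_j\) converge. In particular \(v=o(|\theta|^{3/2})\). Put \(A=\bigcap_{j\ge2}A_j\) and \(b=1-\pi_1\), so that \(b\asymp1-a_2\asymp Q(A^c)\). In each case below, \(Y\) differs from \(\psi\) by a constant.

*Case 1: \(a_2\to0\).* Take \(Y=1_V-\sum_j\pi_j1_{A_j}\). Its mean tends to zero, and its value on \(V\) tends to one. So \(Q(V)=O(v)\), which forces \(|\theta|\sim\pi\) and \(Q(V)=o(\pi)\). On \(A_1\setminus V\) we have \(Y\le-\pi_1\), while \(EY=O(\pi)=o(\pi_1)\). Therefore
\[
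v\ge ca_1\pi_1^2=c\pi^2/a_1\ge c\pi^{2-1/d},
\]
a contradiction.

*Case 2: \(a_1\to0\) and \(\lim a_2>0\).* Take
\[
Y=1_{A_1}(1_A-\pi_1)+\sum_{j\ge2}\pi_j1_{A_j^c}.
\]
Here \(\pi_j\asymp a_1\) for \(j\ge2\), and \(EY=\theta+O(a_1b)\). Let \(u=Q(A_1\setminus A)\), so that \(\theta=a_1b-u\). On \(A_1\setminus A\) we have \(Y\le-c\). Hence \(u=O(v)\) and \(\theta\sim a_1b\).

On \(V\) we have \(Y=b\), so \(v\ge ca_1b^2\). This forces \(b=o(a_1)\). On \(A_2^c\setminus A_1\), which has probability at least \(cb\), we have \(Y\ge ca_1\). Thus \(v\ge ca_1^2b\ge c|\theta|^{3/2}\), a contradiction.

*Case 3: \(\lim a_1>0\).* Take \(Y=\sum_j\pi_j1_{A_j^c}-1_{V^c}\). It vanishes on \(V\), so \(EY^2\le v/Q(V)=O(v)\). Also \(\theta=EY+h\), where \(h\) is the probability that at least two of the events would fail if they were independent. Thus \(h\to0\), whence \(b\to0\). Put \(b_1=1-a_1\). Then \(h=b_1b+O(b^2)\) and \(b=O(b_1)\).

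Suppose first that \(\lim b_1>0\). On \(A\setminus A_1\), which has probability \(b_1+O(b)\), we have \(Y=-b\). So \(b^2=O(v)\), and
\[
|\theta|\le|E[Y;A^c]|+O(b^2)=O(\sqrt{bv}+b^2)=O(v^{3/4}),
\]
a contradiction.

Suppose instead that \(b_1\to0\). Then \(Y\ge1/2\) whenever two events fail, so this has probability \(O(v)\). If only \(A_j\) fails, then \(Y=\pi_j-1\). It follows that \(|\theta|=O(b_1b+v)\), and hence \(|\theta|=O(b_1b)\). With probability at least \(cb\) only \(A_2\) fails, and then \(|Y|\ge b_1\). So \(v\ge cb_1^2b\ge c|\theta|^{3/2}\), again a contradiction. ∎

The first lemma uses smooth-maximum interpolation, as in Chernozhukov, Chetverikov and Kato (2013). Its couplings and its final self-improving inequality follow the pattern of Bolthausen (1984).

**Lemma 5.1.** *Let \(a\), \(W\) and \(\Sigma\) be as in (A), and let \(Z\sim N(0,\Sigma)\). Assume that \(a(U)\) has conditional mean zero given any single entry of \(U\) from a permuted column. Assume also that, for \(0<\varepsilon<1\), the functions \(a_f\) can be covered by \((C/\varepsilon)^C\) balls of radius \(\varepsilon\) in \(L^2(U)\). Then*
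\[
\sup_{t\ge c\sqrt n}\big|P(|W|\le t)-P(|Z|\le t)\big|\preceq n^{-1/2}.
\]

**Proof of Lemma 5.1.**

*Step 1: smoothing.* By (A), we may discard the coordinates with \(\Sigma_{ff}<n/L^2\). If none remain, we are done. Otherwise adjoin the negatives of those that remain, and put
\[
\Delta=\sup_{t\in\mathbb R}|P(\max W\le t)-P(\max Z\le t)|.
\]
By (B), \(\max Z\) has density \(\preceq n^{-1/2}\).

Partition the coordinates into \(m\preceq1\) cells of \(L^2(U)\)-diameter at most \(1/(2L)\). In each cell \(e\), choose a coordinate \(f(e)\) and let \(v^e=\Sigma_{\cdot,f(e)}/\Sigma_{f(e),f(e)}\). Then \(1/2\le v^e_f\le3/2\) for \(f\in e\).

Fix \(t\). Let \(\beta=\kappa/m\), where the small constant \(\kappa\) is chosen in Step 4. Define
\[
p_0^e(y)=\Big(1+\sum_{f\in e}\exp\{\beta(y_f-t)\}\Big)^{-1},\qquad p_f^e(y)=\exp\{\beta(y_f-t)\}\,p_0^e(y),\qquad g=\prod_ep_0^e.
\]
Fix \(u\in[1/n,1)\), and put \(G(w)=Eg(w+\sqrt uZ)\).

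*Step 2: a log-concave partition of unity.* For a cell \(e\), let \(\iota=(s,f,(k_{e'})_{e'\ne e})\) range over \(s\in\mathbb R\), \(f\in e\) and \(k_{e'}\in e'\cup\{0\}\). Write \(d\iota\) for Lebesgue measure times counting measure, and set
\[
q_\iota(y)=\beta v_f^e\Big(p_0^e\,p_f^e\prod_{e'\ne e}p_{k_{e'}}^{e'}\Big)(y+sv^e).
\]
Summing over the discrete indices gives \(-\frac d{ds}p_0^e(y+sv^e)\). Hence \(\int q_\iota(y)\,d\iota=1\). Moreover \(q_\iota\le1\), and \(\log q_\iota\) is concave and \(4\kappa\)-Lipschitz in \(y\).

In law, \(\sqrt uZ=Y+\zeta v^e\), where \(Y\) and \(\zeta\) are independent centered Gaussians with
\[
\operatorname{Var}\zeta=u\Sigma_{f(e),f(e)}/2,\qquad \operatorname{Cov}Y\ge u\Sigma/2.
\]
Put \(h_\iota(w)=Eq_\iota(w+Y)\). By Prékopa's theorem, \(h_\iota\) has all the properties just listed for \(q_\iota\). If \(\varphi\preceq(un)^{-1/2}\) is the density of \(\zeta\), then
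\[
-v_f^e\,\partial_fG(w)=\int h_{(s,f,0)}(w)\,\varphi(s)\,ds\qquad(f\in e). \tag{5.2}
\]

Write \(Y=M\xi\) with \(\xi\) standard Gaussian. Given \(\xi\), draw \(\iota\) with density \(q_\iota(w+M\xi)\). Integration by parts gives \(M^\top\nabla\log h_\iota(w)=E(\xi\mid\iota)\). The squared Euclidean norm of the mean of a law is at most twice its relative entropy with respect to the standard Gaussian. So \(E\|E(\xi\mid\iota)\|_2^2\) is at most twice the mutual information of \(\xi\) and \(\iota\). Since \(q_\iota\le1\), that information is at most the entropy of \(\iota\).

The discrete indices have entropy at most \(m\log(p+1)\). Given \(y=w+Y\), the variable \(s\) has survival function \(p_0^e(y+sv^e)\). Its mean distance from \(\min_{f\in e}(t-y_f)/v_f^e\) is therefore \(O(L/\beta)\). This minimum is \(2\)-Lipschitz in \(y\), so \(E|s-s_0|\preceq\sqrt n\) for some constant \(s_0\). Thus the entropy of \(s\) is at most \(CL\), and \(E\|E(\xi\mid\iota)\|_2^2\preceq1\).

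From now on, \(\int d\iota\) also sums over the cells. Let
\[
\ell_\delta=\delta\cdot\nabla\log h_\iota(w),\qquad I_w(\delta)=\int\ell_\delta^2\,h_\iota(w)\,d\iota.
\]
Since \(MM^\top\ge u\Sigma/2\), we have shown that, for every \(w\),
\[
E\,I_w(a(U))\preceq1/(un). \tag{5.3}
\]

*Step 3: Taylor estimates.* All increments \(\delta,\delta'\) below are bounded by a constant not depending on \(\kappa\). Put
\[
R_\delta=h_\iota(w+\delta)/h_\iota(w)-1-\ell_\delta.
\]
For small \(\kappa\), log-concavity gives \(R_\delta\le\exp(\ell_\delta)-1-\ell_\delta\le\ell_\delta^2\). Also \(\int R_\delta h_\iota(w)\,d\iota=0\) and \(|R_\delta|\le C\kappa\). Therefore
\[
\int|R_\delta|\,h_\iota(w)\,d\iota\le2I_w(\delta),\qquad\int R_\delta^2\,h_\iota(w)\,d\iota\le C\kappa I_w(\delta). \tag{5.4}
\]

Let \(\rho=(\sqrt{un}+1/\beta)L^2\), and define
\[
\omega(w)=\exp(-|\max w-t|/\rho),\qquad N_w=\omega(w)I_w.
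\]
The derivative of a concave function lies between its two adjacent unit increments. Hence
\[
|\delta\cdot\nabla\log h_\iota(w+\delta')|\le2\big(|\ell_\delta|+|R_{\delta'}|+|R_{\delta'+\delta}|+|R_{\delta'-\delta}|\big).
\]
Squaring and using (5.4) gives, with \(C\) independent of \(\kappa\),
\[
N_{w+\delta'}(\delta)\le CN_w(\delta)+C\kappa N_w(\delta'). \tag{5.5}
\]

Next, \(|\nabla^2g|_1\le C|\nabla g|_1\le Cp\exp(-\beta|\max y-t|)\). So if \(|\max w-t|>\rho\), the first two derivatives of \(G\) have \(|\cdot|_1\)-norm \(O(n^{-5})\) within bounded distance of \(w\). Otherwise \(\omega(w)\ge1/3\). Thus (5.2) and (5.4) yield
\[
|\nabla G(w+\delta)-\nabla G(w)-\nabla^2G(w)\delta|_1\preceq(un)^{-1/2}N_w(\delta)+n^{-5}, \tag{5.6}
\]
\[
|\nabla^2G(w)|_1\preceq(un)^{-1/2}\omega(w)+n^{-5}. \tag{5.7}
\]
Expand \(\nabla G(w+\delta'+\delta)-\nabla G(w+\delta')\) by (5.6), once about \(w\) and once about \(w+\delta'\). With (5.5), this gives
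\[
|\{\nabla^2G(w+\delta')-\nabla^2G(w)\}\delta|_1\preceq(un)^{-1/2}\{N_w(\delta)+N_w(\delta')\}+n^{-5}. \tag{5.8}
\]

*Step 4: decoupling.* Extend the free columns by further i.i.d. entries. For a vector \(\mathbf i\) of positions, one in each column, let \(U_{\mathbf i}\) collect the corresponding entries. It has the law of \(U\). With \(\lambda=\sqrt{1-u}\), put
\[
\chi=\sup_{\mathbf i}E\,N_{\lambda W}(a(U_{\mathbf i}))<\infty.
\]

Let \(\mathcal J\) be a set of boundedly many positions. Rearrange the columns independently of one another and of their entries, moving at most \(2|\mathcal J|\) entries in each, as follows. In a permuted column, send the entries at positions in \(\mathcal J\) to uniformly chosen distinct positions. In a free column, exchange those among the first \(n\) with entries beyond position \(n\) and outside \(\mathcal J\).

The new sum \(W^\circ\) has the law of \(W\) and is independent of the entries originally at \(\mathcal J\). The rearrangement is independent of the old array, and also of the new one. In terms of either array, \(W-W^\circ\) is a signed sum of boundedly many terms \(a(U_{\mathbf i})\). Since \(N_w\) is a nonnegative quadratic form,
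\[
E\,N_{\lambda W}(W-W^\circ)+E\,N_{\lambda W^\circ}(W-W^\circ)\le C\chi. \tag{5.9}
\]
Take \(\mathcal J\) to consist of the positions in \(\mathbf i\). By (5.5) and (5.9),
\[
E\,N_{\lambda W}(a(U_{\mathbf i}))\le C\,E\,N_{\lambda W^\circ}(a(U_{\mathbf i}))+C\kappa\chi.
\]
Fix \(\kappa\) so small that \(C\kappa\le1/2\). Independence and (5.3) then give
\[
\chi\preceq E\omega(\lambda W)/(un). \tag{5.10}
\]

*Step 5: interpolation.* Apply the construction with \(\mathcal J=\{1\}\). In column \(j\) it swaps positions \(1\) and \(s_j\), where \(s_j\) is uniform on \(\{1,\dots,n\}\) for a permuted column and equals \(n+1\) for a free one. Put \(A=a(U_1)\) and \(D=W-W^\circ\). By exchangeability and independence,
\[
E\,W\cdot\nabla G(\lambda W)=nE\,A\cdot\{\nabla G(\lambda W)-\nabla G(\lambda W^\circ)\}.
\]
By (5.6), replace the braces by \(\lambda\nabla^2G(\lambda W)D\). Given the \(s_j\), apply the construction again to the original array, with \(\mathcal J\) consisting of \(1\) and the \(s_j\). This gives a copy \(W^{\circ\circ}\) of \(W\) that is independent of \((A,D)\). By (5.8), replace the Hessian by \(\nabla^2G(\lambda W^{\circ\circ})\). By (5.9), the two replacements cost \(\preceq n(un)^{-1/2}\chi+n^{-4}\).

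Entrywise, \(E\,DA^\top=E\,AA^\top+O(1/n)\). Indeed, up to total variation \(O(1/n)\), position \(1\) and the \(s_j\) of the permuted columns are distinct, and all the entries involved are independent. In that situation each term of \(D\) other than \(A\) shares at most one entry with \(U_1\). Such an entry comes from a permuted column, so the term is orthogonal to \(A\).

Together with (5.7) and (5.10), this proves
\[
\big|E\,W\cdot\nabla G(\lambda W)-\lambda E\operatorname{tr}\{\Sigma\nabla^2G(\lambda W)\}\big|\preceq n^{-1/2}u^{-3/2}E\omega(\lambda W)+n^{-4}.
\]
The left side equals \(2\lambda|\Psi'(u)|\), where \(\Psi(u)=Eg(\sqrt{1-u}\,W+\sqrt uZ)\).

Since \(\omega\) is a unimodal function of the maximum, \(E\omega(\lambda W)\le2\Delta+E\omega(\lambda Z)\). Also \(E\omega(\lambda Z)\preceq\sqrt u\), by the density bound if \(u\le1/2\) and trivially otherwise. Integration gives, for \(1\le s<\sqrt n\),
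\[
|\Psi(1)-\Psi(s^2/n)|\preceq\Delta/s+n^{-1/2}.
\]
At \(u=s^2/n\), the argument of \(g\) is within \(\preceq s\) of \(W\) w.h.p. Further, \(g(y)\) is within \(1/n\) of \(1\{\max y\le t\}\) unless \(|\max y-t|\le CL/\beta\). The density bound now gives
\[
\Delta\le CL^C(\Delta/s+s/\sqrt n).
\]
Take \(s=2CL^C\). ∎

**Lemma 5.2.** *Let \(\Lambda\) be a measurable function on \(S^d\) whose values are positive semidefinite \(p\times p\) matrices with entries bounded by \(C\). For \(x\in S^n\), let \(Z_x\) be centered Gaussian with covariance*
\[
n^{1-d}\sum_{\mathbf i\in\{1,\dots,n\}^d}\Lambda(x_{i_1},\dots,x_{i_d}).
\]
*Let \(q(x)\) be the \((1-\alpha)\)-quantile of \(|Z_x|\), and let \(t\) be a median of \(q(X)\), where \(X=(X_1,\dots,X_n)\). If \(t\ge c\sqrt n\), then \(|q(X)-t|\preceq1\) w.h.p.*

**Proof of Lemma 5.2.** Put
\[
g(y)=\Big(1+\sum_{f,\pm}\exp\{(\pm y_f-t)/L\}\Big)^{-1},\qquad F(x)=Eg(Z_x).
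\]
The function \(\log g\) is even, concave and \(1/L\)-Lipschitz. By (B), for every \(x\),
\[
|F(x)-P(|Z_x|\le t)|+E|\nabla g(Z_x)|_1\preceq n^{-1/2}. \tag{5.11}
\]

Write \(Z_x\) as a sum of independent Gaussian vectors, one for each \(\mathbf i\). Let \(Z_{(i)}\) be the sum of those whose index contains \(i\), and put \(h(y)=Eg(Z_x-Z_{(i)}+y)\). This function is even and log-concave, so it is largest at zero. If \(x'\) differs from \(x\) only in coordinate \(i\), then
\[
F(x')-F(x)\le h(0)-Eh(Z_{(i)})=:\Delta_i(x).
\]
Log-concavity also gives
\[
0\le h(0)-h(y)\le\frac{h(0)}{h(y)}\{-y\cdot\nabla h(y)\}.
\]
The ratio is at most \(3\) when \(|y|\le L\), and \(Z_{(i)}\) has bounded coordinate variances. Hence
\[
\Delta_i(x)\le3u_i+n^{-5},\qquad u_i=-E\,Z_{(i)}\cdot\nabla g(Z_x).
\]

If \(\sum_i\lambda_i^2=1\), the coordinate variances of \(\sum_i\lambda_iZ_{(i)}\) are at most \(Cd^2\). So (5.11) gives \(\sum_i\lambda_iu_i\preceq n^{-1/2}\). Taking the supremum over \(\lambda\), we find \(\varepsilon\preceq n^{-1/2}\) such that \(\sum_i\Delta_i(x)^2\le\varepsilon^2\) for all \(x\). In particular, changing one coordinate changes \(F\) by at most \(\varepsilon\).

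We now use the truncation argument of Boucheron, Lugosi and Massart (2013, Section 3.6). Let \(a\) be at least a median of \(F(X)\), and let \(\tilde F\) be \(F\) truncated to \([a,a+2\varepsilon]\). Let \(X^{(i)}\) be \(X\) with coordinate \(i\) resampled. The Efron–Stein inequality gives
\[
2\varepsilon^2P(F\ge a+2\varepsilon)\le\operatorname{Var}\tilde F\le\sum_iE\{\tilde F(X^{(i)})-\tilde F(X)\}_+^2\le\varepsilon^2P(F\ge a-\varepsilon).
\]
Iterating, and treating the lower tail in the same way, shows that \(F(X)\) is within \(CL\varepsilon\) of its median w.h.p.

Each of the events \(q(X)\le t\) and \(q(X)\ge t\) has probability at least \(1/2\). By (5.11) and (B), the median of \(F(X)\) is therefore within \(\preceq n^{-1/2}\) of \(1-\alpha\). The same is then true, w.h.p., of \(P(|Z_X|\le t\mid X)\). Apply (C). ∎

**Proof of Proposition 4.1.** We first pass to a nonrandom finite class. A V.C. class has covering numbers at most \((C/\varepsilon)^C\) under every probability (Dudley, 1978). In Example 2, choose a \(1/n\)-net for the distance \(\tau Q(V\triangle V')\). In Example 3, take products of \(1/n\)-nets for the distances \(Q_j(A\triangle A')\). The resulting class \(\mathcal V^{(n)}\) has at most \(n^C\) members.

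Consider the symmetric differences between sets, or factors, and their approximants. In Example 2, take the union of the \(\Gamma\)-images of each. These sets lie in a fixed V.C. class and have \(Q\)-probability \(O(1/n)\). For such a class, the relative deviation inequality states that w.h.p.
\[
\hat P_n(A)-Q(A)\le C\sqrt{\hat P_n(A)L/n}\quad\text{for all }A;
\]
see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). So each of these sets contains \(O(L)\) observations. The bootstrap draws each index at most \(L\) times per column w.h.p. Replacing \(\mathcal V\) by \(\mathcal V^{(n)}\) therefore changes the observed, randomized and bootstrap statistics by \(O(L^2)\) w.h.p.

Condition on the data, and use (5.1) and Lemma 5.1 with \(a=(\psi_{V,\hat P_n})_{V\in\mathcal V^{(n)}}\). The arrays are as follows.

* The bootstrap has one free column, of law \(\tau\hat P_n\).
* Randomization in Example 2 has a permuted column of indices and a free column of group elements.
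* Randomization in Example 3 has \(d\) permuted columns.

The conditional means vanish by the definition of \(\psi\), and the covering condition follows from Dudley's bound. For both resampling schemes the Gaussian covariance is \(n\int aa^\top d(\tau\hat P_n)\).

Let \(\psi=(\psi_{V,Q})_{V\in\mathcal V^{(n)}}\). W.h.p., \(\sup|a-\psi|\le C\sqrt{L/n}\). Build Gaussian vectors for \(a\) and \(\psi\) from the same white noise of intensity \(n\,\tau\hat P_n\). They differ by \(O(L)\) w.h.p.

The covariance \(n\int\psi\psi^\top d(\tau\hat P_n)\) has the form required in Lemma 5.2. In Example 2, \(\Lambda\) is the average of \(\psi\psi^\top\) over the group. In Example 3, it evaluates \(\psi\psi^\top\) at the point whose \(j\)th component is taken from the \(j\)th argument. Since \(\sigma(Q)\ge\eta\), the bounded differences inequality shows that one diagonal entry is at least \(cn\) w.h.p. Thus \(c\sqrt n\le q(X)\le C\sqrt{nL}\) w.h.p.

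Lemma 5.1 and (C) now give \(|b_n-q(X)|+|r_n-q(X)|\preceq1\) w.h.p. Take \(t_n\) to be a median of \(q(X)\) and apply Lemma 5.2. ∎

The last lemma is an analogue of Nazarov's inequality for sums. For random signs, compare O'Donnell, Servedio and Tan (2022).

**Lemma 5.3.** *Let \(W=\sum_{i\le n}\xi_i\), where the \(\xi_i\) are i.i.d. and centered, with \(|\xi_i|\le C\). Suppose \(\sigma_f^2=\operatorname{Var}W_f\ge s^2\) for all \(f\). Then, for any numbers \(m_f\) and \(1\le\varepsilon\le s\),*
\[
P\{|\max_f(W_f+m_f)|\le\varepsilon\}\preceq\varepsilon/s.
\]

**Proof of Lemma 5.3.** Put \(\lambda_f=s/(\varepsilon\sigma_f)\le1/\varepsilon\), \(y_f=\lambda_f(W_f+m_f)\) and \(\zeta_i=(\lambda_f\xi_{if})_f\). For real \(j\), let
\[
\Phi(y)=\log\Big(1+\sum_fe^{y_f-j}\Big),\qquad p_f=\partial_f\Phi,\qquad p_0=1-\sum_fp_f.
\]
By Cauchy–Schwarz, \(v^\top\nabla^2\Phi\,v\ge p_0\sum_fp_fv_f^2\). A bounded shift of \(y\) changes \(p_0\) and each \(p_f\) by a bounded factor. As \(\zeta_i\) is centered and independent of \(y-\zeta_i\),
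\[
E\Big|\sum_i\zeta_i\Big|\ge\sum_iE\,\zeta_i\cdot\{\nabla\Phi(y)-\nabla\Phi(y-\zeta_i)\}\ge c(s/\varepsilon)^2\,E\,p_0(1-p_0).
\]
By Bernstein's inequality, the left side is \(\preceq s/\varepsilon\). Hence \(\log\sum_fe^{y_f}\) lies in \([j,j+1]\) with probability \(\preceq\varepsilon/s\). On the event in the lemma it lies in \([-1,1+\log p]\), which is covered by \(O(L)\) such intervals. ∎

**Proof of Proposition 2.1.** By Proposition 4.1, its proof and (5.1), it suffices to bound the probability that
\[
\max_{V\in\mathcal V^{(n)}}\Big|\sum_i\psi_{V,Q}(X_i)\Big|\in[t_n-\varepsilon,\ t_n+\varepsilon], \tag{5.12}
\]
where \(1\le\varepsilon\preceq1\).

If \(|\theta_V(Q)|\ge L/\sqrt n\) for some \(V\in\mathcal V^{(n)}\), then by (A) the maximum exceeds \(t_n+\varepsilon\) w.h.p. Otherwise Proposition 2.2 applies to every \(V\in\mathcal V^{(n)}\).

Put \(s=c_0n^{1/(4d)}\). If the constant \(c_0\) is small enough, then \(n\operatorname{Var}_Q\psi_{V,Q}<s^2\) implies \(n|\theta_V(Q)|\le t_n/2\). By (A), the absolute sums for all such sets stay below \(t_n-\varepsilon\) w.h.p., and these sets may be discarded.

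Apply Lemma 5.3 to the remaining centered sums and their negatives, with offsets \(\pm n\theta_V(Q)-t_n\). The probability of (5.12) is \(\preceq\varepsilon/s\preceq n^{-1/(4d)}\). ∎

## REFERENCES

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. verw. Gebiete* 66, 379–386.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 1–17.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

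Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Derumigny, A., Galanis, M., Schipper, W. and van der Vaart, A. (2025). Bootstrapping not under the null? arXiv:2512.10546.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6, 899–929.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Janssen, A. and Pauls, T. (2003). How do bootstrap and permutation tests work? *Ann. Statist.* 31, 768–806.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50, 225–251.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near \(1/\sqrt n\) rates with general covariance. arXiv:2611.17923.

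O'Donnell, R., Servedio, R. A. and Tan, L.-Y. (2022). Fooling polytopes. *J. ACM* 69.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Romano, J. P. (1987). Bootstrap and randomization tests of some nonparametric hypotheses. Technical Report 270, Department of Statistics, Stanford University. Published in *Ann. Statist.* 17 (1989), 141–159. Numbered references are to the report.

Romano, J. P. and Shaikh, A. M. (2012). On the uniform asymptotic validity of subsampling and the bootstrap. *Ann. Statist.* 40, 2798–2822.

Tsirelson, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 847–856.
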